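# Beating KKT Enumeration for Well-Conditioned and Randomly Perturbed Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonconvex quadratic program with $M$ linear inequalities can be solved by examining the $2^M$ complementarity patterns of its KKT conditions. We give a randomized algorithm that finds an exact global maximizer by solving only $2^{(1-\varepsilon)M}\mathrm{poly}(M)$ linear programs and linear systems, provided that the Hessian restricted to the optimal face has a bounded condition number. The constant $\varepsilon>0$ depends only on that bound, and the feasible polytope is arbitrary. A bound on an averaged condition number is enough, and such a bound holds with high constant probability when the linear term is randomly perturbed. On the simplex, for example, exponential noise of order $\|Q\|/n$ suffices for any Hessian $Q$. The algorithm does not certify optimality. In the other direction, we prove unconditional lower bounds for semidefinite branch-and-bound on the KKT conditions, run without an optimality tolerance. Whatever the branching rule, it can require $1.49^M$ nodes in general and $2.06^n$ nodes on the $n$-dimensional box.

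**Keywords:** Nonconvex quadratic programming, exact exponential algorithms, smoothed analysis, branch-and-bound, semidefinite programming.

## 1 Introduction

We consider the problem

$$
\max\ \Big\{ f(x):=\tfrac12x^TQx+c^Tx \ :\ Ax\le b,\ x\ge0 \Big\}, \tag{QP}
$$

where $Q\in\mathbb R^{n\times n}$ is symmetric and $A\in\mathbb R^{m\times n}$. We write $M:=m+n$ for the number of inequalities and $P$ for the feasible set.

**Assumption 1.1.** *$P$ is a nonempty polytope.*

At a Karush-Kuhn-Tucker (KKT) point, each inequality is tight or has a zero multiplier. Once one alternative has been chosen for every inequality, what remains is a linear program (LP). Burer and Vandenbussche (2005) built a finite branch-and-bound algorithm on these choices, with semidefinite programming (SDP) bounds. Later solvers that use the KKT conditions include those of Chen and Burer (2012) and Xia, Vera and Zuluaga (2015). The finiteness argument bounds the number of leaves by $2^M$.

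Smaller bounds are known for special structures. If $f$ is convex, it is enough to enumerate vertices, and there are at most $2\cdot1.62^M$ of them (McMullen, 1970). On the box, one can exploit low rank (Hladík, Černý and Rada, 2019) or suitable sparsity (Del Pia and Khajavirad, 2026). With an indefinite $Q$, however, the maximizer may lie in a face of any dimension, and even a simplex has $2^M-1$ nonempty faces.

Our main result, Theorem 3.3, lowers the base 2 under a single hypothesis: the negative definite form that $-f$ inverts at the solution, namely $Q$ restricted to the optimal face, is well conditioned, at least on average. Nothing is assumed about $A$, $b$, $c$, or the behavior of $Q$ off that face. Degeneracy is allowed, and positive slacks and multipliers may be arbitrarily small. Theorem 4.2 removes the hypothesis when $c$ carries enough random noise. We know of no published bound $2^{(1-\varepsilon)M}$, with constant $\varepsilon$, for exact solution in either setting.

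The method guesses all but a small fraction of the complementarity choices. It then minimizes a *random* linear function over the resulting LP relaxation of the KKT conditions. Negative curvature on the optimal face biases the reduced costs of this LP towards being positive, so an omitted choice costs less than a guessed one. Counting solutions through the signs of reduced costs is the idea of Seidel's (1995) proof of the asymptotic upper bound theorem. Here it is applied to the primal-dual polyhedron, with the bias supplied by curvature.

Section 2 derives the reduced costs, Section 3 analyzes the algorithm, and Section 4 treats random objectives. Section 5 turns any instance with many global maximizers into a lower bound for SDP-based KKT branching. Section 6 shows that on the box this lower bound exceeds $2^n$ by an exponential factor.

We do not obtain a bound $2^{(1-\varepsilon)M}$ for all instances. Our constants $\varepsilon$ are also far too small to be of computational use.

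### 1.1 Terminology and Notation

The all-ones vector is $e$, and $\|Q\|$ is the spectral norm. Following Burer and Vandenbussche, let

$$
G_x:=\{(y,z)\ge0: A^Ty-z=Qx+c\}.
$$

A point $x\in P$ is a *KKT point* if some $(y,z)\in G_x$ makes one member of each of the $M$ *pairs* $(x_j,z_j)$ and $(b_i-A_{i\cdot}x,\,y_i)$ vanish. To *fix* a pair is to require that a specified member be zero.

Let $L(x)$ be the linear space parallel to the smallest face of $P$ containing $x$, and let $d(x)$ be its dimension. A KKT point $x$ is *regular* if $Q$ is negative definite on $L(x)$. The relative interior of a face contains at most one regular KKT point, so there are at most $2^M$ of them.

If a global maximizer is not regular, then $f$ is constant along a line through it within its face, and we can move to a smaller face. Hence a regular global maximizer always exists, and an isolated global maximizer is regular.

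For a regular point with $d=d(x)\ge1$, let $\mu_1,\dots,\mu_d>0$ be the eigenvalues of the form $-Q$ on $L(x)$. Define

$$
\kappa(x):=\frac{\max_i\mu_i}{\min_i\mu_i},\qquad
\chi(x):=\Big(\frac1d\sum_i\mu_i\Big)\Big(\frac1d\sum_i\frac1{\mu_i}\Big).
$$

Thus $1\le\chi\le\kappa$, and $\chi$ can stay bounded while $\kappa$ grows with $d$. At a vertex we set $\kappa=\chi=1$.

A *step* consists of one LP or linear system with $O(M)$ variables and constraints, together with polynomially many arithmetic operations and random draws.

## 2 Reduced Costs at a Regular KKT Point

Fix a regular KKT point $\bar x$ with multipliers $(\bar y,\bar z)$, and put

$$
F:=\{j:\bar x_j>0\},\qquad B:=\{j:\bar x_j=0\},\qquad I:=\{i:A_{i\cdot}\bar x=b_i\}.
$$

Then $L:=L(\bar x)=\{u:u_B=0,\ A_Iu=0\}$. The *correct* fixings are $z_j=0$ for $j\in F$, $x_j=0$ for $j\in B$, $A_{i\cdot}x=b_i$ for $i\in I$, and $y_i=0$ for $i\notin I$. The triple $(\bar x,\bar y,\bar z)$ satisfies all of them.

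Let the columns of $V$ be an orthonormal basis of $L$, and define

$$
S:=V(-V^TQV)^{-1}V^T\succeq0, \tag{1}
$$

with $S=0$ if $L=\{0\}$. The nonzero eigenvalues of $S$ are the numbers $1/\mu_i$. Its rows and columns indexed by $B$ vanish. Let $F_0:=\{j\in F:S_{jj}=0\}$. Every vector of $L$ vanishes on $B\cup F_0$.

**Proposition 2.1.** *There are linear forms $r_1(w),\dots,r_n(w)$ on $\mathbb R^n$ with the following properties.*

- *For $j\in F$, $r_j(w)=(Sw)_j$.*
- *For $j\in B$, $r_j(w)-w_j$ depends only on $w_F$.*
- *If $x\in P$ and $(y,z)\in G_x$ satisfy the correct fixings of the $m$ pairs belonging to $Ax\le b$, then*

$$
w^T(x-\bar x)=\sum_{j\in F}r_j(w)\,z_j+\sum_{j\in B}r_j(w)\,x_j. \tag{2}
$$

*Proof.* Put $u:=Sw\in L$. By (1), $V^T(w+Qu)=0$, so

$$
w+Qu=A_I^T\nu+\alpha\qquad\text{for some }\nu\text{ and some }\alpha\text{ with }\alpha_F=0.
$$

Both $u$ and $(w+Qu)_F$ are linear functions of $w_F$. We may therefore choose $\nu$ as a linear function of $w_F$. Define $r_j:=u_j$ on $F$ and $r_j:=\alpha_j$ on $B$. The first two properties follow.

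For the third, let $\Delta:=x-\bar x$. Since $A_I\Delta=0$,

$$
w^T\Delta=-u^TQ\Delta+\sum_{j\in B}\alpha_jx_j .
$$

Subtracting the two stationarity equations gives $Q\Delta=A^T(y-\bar y)-(z-\bar z)$. The vector $y-\bar y$ is supported on $I$, and $\bar z$ is supported on $B$. Consequently

$$
v^TQ\Delta=-v^Tz\qquad\text{for all }v\in L. \tag{3}
$$

Taking $v=u$ proves (2). □

Call an index $j$ *favorable* for $w$ if $r_j(w)>0$ or $j\in F_0$. Favorable pairs need not be fixed.

**Corollary 2.2.** *Let $H$ be a set of indices favorable for $w$. Fix every pair correctly, except the pairs $(x_j,z_j)$ with $j\in H$. Then every optimal solution of*

$$
\min\{w^Tx: x\in P,\ (y,z)\in G_x,\ \text{the fixings hold}\} \tag{4}
$$

*has $x=\bar x$.*

*Proof.* The triple $(\bar x,\bar y,\bar z)$ is feasible, and every term on the right of (2) is nonnegative on the feasible set. At an optimal solution all these terms vanish. Thus $x_B=0$, and $z_j=0$ for $j\in F\setminus F_0$. It follows that $\Delta=x-\bar x$ lies in $L$ and that $\Delta^Tz=0$. By (3), $\Delta^TQ\Delta=0$, and regularity gives $\Delta=0$. □

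## 3 The Sampling Algorithm

We treat faces of small and of large dimension separately.

### 3.1 Faces of small dimension

**Proposition 3.1.** *In $1.98^M\mathrm{poly}(M)$ steps one can list feasible points that include every regular KKT point $x$ with $d(x)\le M/20$.*

*Proof.* Relax the $M$ right-hand sides lexicographically. The lexicographically feasible bases, each a set of $n$ inequalities, are the vertices of a simple $n$-polytope with at most $M$ facets. By the upper bound theorem (McMullen, 1970), their number is at most

$$
\binom{M-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{M-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}\le 2\cdot1.62^M .
$$

The inequality holds because $\sum_i\binom{M-i}{i}$ is a Fibonacci number. These bases can be enumerated with polynomial work per basis (Avis and Fukuda, 1992).

From each basis, delete at most $M/20$ inequalities in every possible way, and impose the remaining ones as equations. If $f$ has a unique stationary point on the resulting affine space, compute it and keep it if it lies in $P$. There are at most $\sum_{i\le M/20}\binom Mi\le1.22^M$ deletions per basis, which gives the step count.

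It remains to show that the affine hull of every face $\Phi$ of dimension $d\le M/20$ is reached. Choose a vector in the relative interior of the normal cone of $\Phi$ that is not in the span of fewer than $n-d$ constraint normals. The lexicographic simplex method expresses it as a nonnegative combination of the normals of a lexicographically feasible basis. By complementary slackness, the inequalities with positive coefficients are tight on $\Phi$. They are independent and there are at least $n-d$ of them, so they define the affine hull of $\Phi$. Finally, a regular KKT point is the unique stationary point on the affine hull of its face. □

### 3.2 Faces of large dimension

One *trial* proceeds as follows.

1. Draw $\theta$ uniformly from $\{i/n: i\in\mathbb Z,\ 0\le i\le n/2\}$, and draw a standard Gaussian vector $w\in\mathbb R^n$.
2. Put each index $j$ with $w_j>0$ into $H$ independently with probability $\theta$.
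3. Leave the pairs $(x_j,z_j)$, $j\in H$, unfixed. Fix every other pair by a fair coin toss.
4. Solve (4) and, if it is feasible, return the $x$-part of an optimal solution.

Let $\gamma:=1/40960$ and $C:=20/\gamma$.

**Proposition 3.2.** *Let $\bar x$ be a regular KKT point with $d(\bar x)>M/20$, and let $\Lambda^*:=\min\{\kappa(\bar x),\,\exp(C\chi(\bar x))\}$. A trial returns $\bar x$ with probability at least*

$$
\frac{2^{-M}}{3(n+1)}\exp\Big(\frac{M}{C\Lambda^*}\Big).
$$

*Proof.* We use the notation of Section 2 and write $d$, $\kappa$, $\chi$ for the values at $\bar x$.

*The success probability.* Let $\sigma_j:=1$ if $j$ is favorable and $\sigma_j:=-1$ otherwise. Put

$$
Z(w):=\sum_{j:\,w_j>0}\sigma_j .
$$

By Corollary 2.2, the trial succeeds if every index of $H$ is favorable and all $M-|H|$ coins are correct. Given $\theta$ and $w$, this event has probability

$$
2^{-M}\prod_{j:\,w_j>0}(1+\theta\sigma_j)\ \ge\ 2^{-M}\exp\big(\theta Z(w)-\theta^2n\big). \tag{5}
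$$

Here we used $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$.

*A spectral threshold.* Multiplying $f$ by a positive constant changes neither the favorable indices nor $\kappa$ and $\chi$. We may thus assume that the nonzero eigenvalues $\lambda_1,\dots,\lambda_d$ of $S$ satisfy

$$
\sum_i1/\lambda_i=d,\qquad \sum_i\lambda_i=\chi d .
$$

In particular, at least $d/2$ of them are at least $1/2$. For $\Lambda>0$ define

$$
J(\Lambda):=|\{i:\lambda_i>\Lambda\}|,\qquad K(\Lambda):=\sum_{\lambda_i>\Lambda}\ln(\lambda_i/\Lambda).
$$

We claim that some $\Lambda\in[1,\Lambda^*]$ satisfies

$$
J(\Lambda)+K(\Lambda)\le\gamma d/\Lambda. \tag{6}
$$

The value $\Lambda=\max_i\lambda_i$ lies in $[1,\kappa]$ and makes the left side zero. Moreover,

$$
\int_0^\infty\big(J(\Lambda)+K(\Lambda)\big)\,\mathrm d\Lambda=2\sum_i\lambda_i=2\chi d,
$$

so (6) cannot fail throughout $[1,\exp(2\chi/\gamma)]$. This proves the claim. Fix such a $\Lambda$.

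*A change of measure.* Large eigenvalues of $S$ can hide the dependence of $r_j$ on $w_j$, so we damp them. Let $h(\lambda):=1$ for $\lambda\le\Lambda$ and $h(\lambda):=\Lambda^2/\lambda^2$ for $\lambda>\Lambda$. Let $\mathbb E'$ denote expectation for $w\sim N(0,h(S))$. The relative entropy of this law with respect to the standard Gaussian is

$$
\tfrac12\sum_i\big(h(\lambda_i)-1-\ln h(\lambda_i)\big)\le K(\Lambda).
$$

Jensen's inequality therefore gives

$$
\ln\mathbb E\exp(\theta Z)\ \ge\ \theta\,\mathbb E'Z-K(\Lambda). \tag{7}
$$

*No index has a negative bias.* An index of $F_0$ contributes $1/2$ to $\mathbb E'Z$. For any other $j$, let $\rho_j$ be the correlation of $w_j$ and $r_j(w)$ under the new law. By the formula for Gaussian quadrant probabilities, $j$ contributes $\pi^{-1}\arcsin\rho_j$.

For $j\in B$, the variable $w_j$ has variance one and is independent of $w_F$, so its covariance with $r_j$ is one. For $j\in F$, the covariance is $(Sh(S))_{jj}$, which is nonnegative because $Sh(S)\succeq0$. Hence every $\rho_j$ is nonnegative, and the contribution of $j$ is at least $\rho_j/\pi$.

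*The total bias is linear in $d$.* Let $\Pi$ and $\Pi'$ be the spectral projectors of $S$ for $[1/2,\Lambda]$ and $(\Lambda,\infty)$. By (6), $\operatorname{trace}\Pi\ge(1/2-\gamma)d$, and at most $\gamma d$ indices have $\Pi'_{jj}>1/\Lambda$. Thus the set

$$
T:=\{j:\Pi_{jj}>0,\ \Pi'_{jj}\le1/\Lambda\}\subseteq F\setminus F_0
$$

satisfies $\sum_{j\in T}\Pi_{jj}\ge(1/2-2\gamma)d$.

For $j\in T$, put $a_j:=(S-S\Pi')_{jj}$, so that $a_j\ge\Pi_{jj}/2$. Under the new law,

$$
\operatorname{Cov}(w_j,r_j)\ge a_j,\qquad \operatorname{Var}w_j\le1,\qquad
\operatorname{Var}r_j=(S^2h(S))_{jj}\le\Lambda a_j+\Lambda^2\Pi'_{jj}\le\Lambda(a_j+1).
$$

The function $a/\sqrt{a+1}$ is increasing and $\Pi_{jj}\le1$. It follows that $\rho_j\ge\Pi_{jj}/\sqrt{6\Lambda}$. Summing over $T$,

$$
\mathbb E'Z\ \ge\ \frac{(1/2-2\gamma)d}{\pi\sqrt{6\Lambda}}\ \ge\ g:=\frac{d}{16\sqrt\Lambda}.
$$

*Conclusion.* With probability at least $1/(n+1)$, the trial draws $\theta=\lfloor g/2\rfloor/n$. For this value, using $d\ge n/20$,

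$$
\theta g-\theta^2n\ \ge\ \frac{g^2}{4n}-1\ \ge\ \frac{d}{20480\,\Lambda}-1=\frac{2\gamma d}{\Lambda}-1 .
$$

By (5), (6) and (7), the success probability given this $\theta$ is at least $2^{-M}\exp(\gamma d/\Lambda-1)$. Since $\gamma d/\Lambda\ge M/(C\Lambda^*)$, the result follows. □

### 3.3 The main theorem

Given $0<\varepsilon\le1/C$, the algorithm runs the enumeration of Proposition 3.1 and then $\lceil6(n+1)M\,2^{(1-\varepsilon)M}\rceil$ independent trials. It outputs a best point among those found.

**Theorem 3.3.** *The algorithm takes $2^{(1-\varepsilon)M}\mathrm{poly}(M)$ steps. With probability at least $1-2^{-M}$, it finds every regular KKT point $x$ such that*

$$
d(x)\le M/20\qquad\text{or}\qquad \min\{\kappa(x),\,\exp(C\chi(x))\}\le\frac1{C\varepsilon}. \tag{8}
$$

*In particular, if some regular global maximizer satisfies (8), then with this probability the output is an exact global maximizer.*

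*Proof.* The step count holds because $1.98\le2^{1-\varepsilon}$. Points with $d(x)\le M/20$ are found by Proposition 3.1. By Proposition 3.2, any other point satisfying (8) is returned by a given trial with probability at least $2^{-(1-\varepsilon)M}/(3(n+1))$. All trials miss it with probability at most $\exp(-2M)$. A union bound over the at most $2^M$ regular KKT points completes the proof. □

The algorithm finds at most one point per step, so the theorem also bounds the number of solutions.

**Corollary 3.4.** *At most $2^{(1-\varepsilon)M}\mathrm{poly}(M)$ regular KKT points satisfy (8).*

For rational data, each step can be carried out in polynomial time. The success event in (5) depends on $w$ only through the signs of at most $2n$ nonzero linear forms. Generating $w$ to precision $2^{-3M}$ changes one of these signs with probability $O(n^{3/2}2^{-3M})$, which is negligible beside the bound of Proposition 3.2.

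## 4 Randomly Perturbed Objectives

We now let $Q$, $A$ and $b$ be arbitrary and make only $c$ random, as in the smoothed analysis of discrete optimization by Beier and Vöcking (2006).

Suppose that $c_1,\dots,c_n$ are independent and have densities $p_j$ satisfying

$$
p_j(t)\le\phi\,\Pr(c_j\ge t)\qquad\text{for all }t. \tag{9}
$$

This holds with $\phi=1/\sigma$ when exponential or Laplace noise of scale $\sigma$ is added to each entry of an arbitrary vector. Let $D:=\max\{e^Tx:x\in P\}$, and let $\tau$ be the sum of the absolute values of the negative eigenvalues of $Q$.

On a fixed face, the matrix $S$ is the derivative of the maximizer with respect to $c$. The maximizer moves monotonically within a bounded set, so this derivative cannot be large on average.

**Proposition 4.1.** *Under (9), the global maximizer of (QP) is almost surely unique, and hence regular. Its matrix $S$ satisfies $\mathbb E\operatorname{trace}S\le\phi D$.*

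*Proof.* The optimal value is a finite convex function of $c$, and every maximizer is a subgradient of it. This function is differentiable almost everywhere, which gives uniqueness.

Condition on all entries of $c$ except $c_j$. For almost every such choice, there is a unique maximizer $x(t)$ for almost every value $t$ of $c_j$. Adding the optimality inequalities for $t$ and $t'$ gives $(t-t')(x_j(t)-x_j(t'))\ge0$. So $x_j(\cdot)$ extends to a nonnegative, nondecreasing function on $\mathbb R$.

Consider the values of $t$ for which $x(t)$ lies in the relative interior of a given face. For these values $x(t)=x^0+S(Qx^0+c)$, where $x^0$ is a fixed point of the face and $S$ is its matrix (1). There are finitely many faces, so $x_j'(t)=S_{jj}$ for almost every $t$. By (9) and Fubini's theorem, the conditional expectation of $S_{jj}$ is

$$
\int x_j'(t)\,p_j(t)\,\mathrm dt\ \le\ \phi\,\mathbb E\int_{-\infty}^{c_j}x_j'(t)\,\mathrm dt\ \le\ \phi\,\mathbb E\,x_j(c_j).
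$$

Remove the conditioning and sum over $j$. □

**Theorem 4.2.** *For every $K\ge1$ and $\eta\in(0,1)$ there is an $\varepsilon>0$ with the following property. If (9) holds and $\phi\tau D\le KM^2$, then the algorithm of Section 3.3 returns the exact global maximizer of (QP) in $2^{(1-\varepsilon)M}\mathrm{poly}(M)$ steps with probability at least $1-\eta-2^{-M}$. The probability is over both $c$ and the algorithm.*

*Proof.* By Proposition 4.1 and Markov's inequality, $\sum_i1/\mu_i=\operatorname{trace}S\le\phi D/\eta$ with probability at least $1-\eta$. We always have $\sum_i\mu_i=\operatorname{trace}(-V^TQV)\le\tau$. On this event, either $d\le M/20$ or

$$
\chi\le\frac{\phi\tau D}{\eta d^2}\le\frac{400K}{\eta}.
$$

Apply Theorem 3.3 with $\varepsilon:=C^{-1}\exp(-400CK/\eta)$. □

The positive eigenvalues of $Q$ do not enter the hypothesis. On the simplex $\{x\ge0:e^Tx\le1\}$ we have $D=1$ and $\tau\le n\|Q\|$, which gives the following.

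**Corollary 4.3.** *Fix $K\ge1$ and $\eta\in(0,1)$. Take any quadratic objective on the simplex and add independent exponential noise of mean $\sigma\ge\|Q\|/(Kn)$, $\sigma>0$, to its linear coefficients. With probability at least $1-\eta-2^{-n}$, the perturbed problem is solved exactly in $2^{(1-\varepsilon)n}\mathrm{poly}(n)$ steps, where $\varepsilon>0$ depends only on $K$ and $\eta$.*

## 5 A Lower Bound for SDP-Based Branch-and-Bound

We turn from finding a maximizer to proving its optimality. A *KKT tree* is a finite binary tree in which each internal node selects a pair and its two children fix that pair in the two possible ways.

The *level-$k$ bound* at a node is the supremum of $\mathcal E[f]$ over linear functionals $\mathcal E$ on polynomials of degree at most $2k$ in $(x,y,z)$. The functionals must satisfy $\mathcal E[1]=1$ and the following conditions, whenever the degree permits.

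- $\mathcal E[g_1\cdots g_p\,h^2]\ge0$ for every polynomial $h$ and any $p\ge0$ entries $g_1,\dots,g_p$ of $x$, $b-Ax$, $y$, $z$.
- $\mathcal E[qh]=0$ for every polynomial $h$, whenever $q$ is an entry of $A^Ty-z-Qx-c$, the product of the members of a pair, or a quantity fixed to zero at the node.

Level 1 is at least as tight as the relaxations (SDP$_1$), (SDP$_2$) and (BoxSDP$_0$) of Burer and Vandenbussche. We do not include the multiplier bounds that their implementation adds.

A tree *proves optimality at level $k$* if no leaf has a bound above the optimal value. This definition places no restriction on the branching rule, and it supplies the optimal value for free.

We need one known result.

**Theorem** (Grigoriev, 2001). *Let $u\ge2r$ be positive integers, and let $t$ be real with $r-1<t<u-r+1$. Define a linear functional on the functions on $\{0,1\}^u$ by*

$$
\mathcal G\Big[\prod_{i\in W}\xi_i\Big]:=\prod_{j=0}^{|W|-1}\frac{t-j}{u-j},\qquad W\subseteq\{1,\dots,u\}.
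$$

*Then $\mathcal G[h^2]\ge0$ if $\deg h\le r$, and $\mathcal G[(\sum_i\xi_i-t)h]=0$ if $\deg h<u$.*

Our construction joins copies of one instance by a parity obstruction, in the manner of Jeroslow (1974).

**Theorem 5.1.** *Suppose that a rational instance of (QP), with feasible set $P_0$, has exactly $N\ge2$ global maximizers, and let $\eta>0$. Then there is a $\delta_0>0$ such that, for all large $s$, some quadratic objective on $P_0^s$ has the following property. Every KKT tree that proves optimality at a level $k$ with $1\le k\le\delta_0s$ has at least $N^{(1-\eta)s}$ leaves.*

*Proof.* Let $f_0$ be the given objective and $v_0$ its maximum. The maximizers are regular and hence rational. Choose an integer vector $a$ for which $a^Tx$ takes $N$ distinct integer values on them. Let $R$ be the difference between the largest and smallest of these values. Choose multipliers for each maximizer.

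A *tuple* assigns one maximizer, with its multipliers, to each of $s$ blocks. The function $\ell(x):=\sum_{i=1}^sa^Tx^i$ takes some integer value $\beta$ on at least $N^s/(Rs+1)$ tuples. Consider

$$
f(x):=\sum_{i=1}^sf_0(x^i)-\big(\ell(x)-\beta-\tfrac12\big)^2 .
$$

Its maximum on $P_0^s$ is strictly less than $sv_0$, since equality would require a tuple with $\ell=\beta+\frac12$.

Every tuple satisfies complementarity, so it satisfies the fixings of at least one leaf. We claim that two tuples with $\ell=\beta$ that satisfy the fixings of the same leaf differ in fewer than

$$
T:=R(R+1)(4k+R+1)
$$

blocks.

Suppose otherwise. Switching one of the differing blocks from the first tuple to the second changes $\ell$ by a nonzero integer of absolute value at most $R$. These changes sum to zero, so at least $T/(R+1)$ of them are positive. Hence there is a set $U$ of $u\ge4k+R+1$ blocks with a common change $\delta>0$.

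The negative changes total at least $u\delta$ in absolute value. Switch blocks with negative change, one at a time, until $\ell$ has first decreased by an amount $\Delta\ge2k\delta$. Then $t:=(\Delta+\frac12)/\delta$ lies strictly between $2k$ and $2k+R$.

For $\xi\in\{0,1\}^U$, let $\omega(\xi)$ be the tuple obtained by also switching those blocks of $U$ with $\xi_i=1$. It is an affine function of $\xi$. It satisfies all sign constraints, all complementarity constraints and the fixings of the leaf, because each of these involves a single block. Furthermore,

$$
\ell(\omega(\xi))-\beta-\tfrac12=\delta\Big(\sum_i\xi_i-t\Big). \tag{10}
$$

Define $\mathcal E[h]:=\mathcal G[h(\omega(\xi))]$, and apply Grigoriev's theorem with $r=2k$. Each sign-constrained entry of $\omega(\xi)$ is a nonnegative function of at most one $\xi_i$, so on the cube it is the square of an affine function. A product $g_1\cdots g_ph^2$ of degree at most $2k$ thus becomes the square of a polynomial of degree at most $2k$. Its value under $\mathcal E$ is nonnegative.

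By (10), each stationarity residual of $f$ at $\omega(\xi)$ is a constant multiple of $\sum_i\xi_i-t$. The remaining equations hold pointwise. So $\mathcal E$ is feasible at the leaf, and (10) gives $\mathcal E[f]=sv_0$. This exceeds the optimal value, a contradiction that proves the claim.

For $T\le s$, each leaf therefore accounts for at most $\sum_{i<T}\binom siN^i\le(3Ns/T)^T$ tuples with $\ell=\beta$. The number of leaves is at least

$$
\frac{N^s}{(Rs+1)\,(3Ns/T)^T}.
$$

This is at least $N^{(1-\eta)s}$ when $\delta_0$ is small and $s$ is large. □

**Corollary 5.2.** *There is a $\delta_1>0$ such that, for all large multiples $M$ of 24, some instance of (QP) with $M$ inequalities requires at least $1.49^M$ leaves at every level $k\le\delta_1M$.*

*Proof.* Let $P_0$ consist of the nonnegative $3\times8$ matrices with column sums $1$ and row sums $8/3$. Eliminating the equations puts it in the form of (QP) with 24 inequalities. Maximize the sum of the squares of all entries. The objective is strictly convex, so only vertices can be optimal.

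The support of a vertex is a forest on the rows and columns. The row sums within a component add up to an integer, so the forest is a spanning tree. It has either one column of degree three or two columns of degree two. The first case would need three entries equal to $2/3$ in one column, which is impossible.

In the second case, two columns have nonzero entries $(2/3,1/3)$, with both entries $1/3$ in the same row, and every row contains two ones. There are $3\cdot8\cdot7\cdot6!/2^3=15120$ such matrices, and all have the same objective value. Since $15120>1.49^{24}$, Theorem 5.1 applies. □

This vertex count is a case of a formula of Klee and Witzgall (1968). The same number occurs in the lower bound of Bomze, Schachinger and Ullrich (2018) for strict local maximizers on the simplex.

## 6 The Box-Constrained Case

On $[0,1]^n$ there are $2n$ inequalities but only $3^n$ faces, so Theorem 3.3 gives no improvement there. One might hope that strong bounds reduce the tree to about $2^n$ leaves, the cost of enumerating all vertices. On the discrete cube, a quadratic function has at most $\binom n{\lfloor n/2\rfloor}$ strict local maxima (Spink, 2013).

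The continuous box behaves differently, because one hyperplane can cut more edges of a cube than the cube has vertices (O'Neil, 1971).

**Proposition 6.1.** *For $n=2r+1$, the function*

$$
f_0(x):=\sum_{j=1}^n(x_j^2-x_j)-2\big(e^Tx-r-\tfrac12\big)^2
$$

*has exactly $n\binom{2r}{r}$ global maximizers on $[0,1]^n$.*

*Proof.* The function is strictly convex along the difference of any two unit coordinate vectors. A maximizer thus has at most one fractional coordinate, and so lies on an edge of the box.

Let $t$ be the varying coordinate of an edge. If the other coordinates sum to $r$, then $f_0=-\frac14-(t-\frac12)^2$ on that edge. Otherwise $|e^Tx-r-\frac12|\ge\frac12$, and $f_0\le-\frac12$. The maximizers are therefore the midpoints of the edges of the first kind. □

For $n=7$ this gives $140>2^7$ maximizers. For $n=17$ it gives $218790>2.06^{17}$.

**Corollary 6.2.** *Let $n$ be a multiple of 17.*

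- *Some quadratic function has more than $2.06^n$ isolated global maximizers on $[0,1]^n$.*
- *There is a $\delta_2>0$ such that, for large $n$, some box-constrained instance requires at least $2.06^n$ leaves in every KKT tree that proves optimality at a level $k\le\delta_2n$.*

*Proof.* For the first statement, add copies of the 17-variable function on disjoint sets of variables. For the second, apply Theorem 5.1 to that function. □

Burer and Vandenbussche use two branching shortcuts on the box, and neither affects this bound. The first adds the fixings implied by $x_j=0$ or $x_j=1$, which our tuples satisfy. The second applies only when $Q_{jj}\ge0$, and all diagonal entries in our instances are negative.

## 7 Concluding Remarks

The LP relaxation of the KKT conditions gives no finite bound at the root when $P$ has an interior. With a random objective, however, it can complete a partly guessed pattern more often than chance would. This lowers the base of the enumeration whenever the optimal face is well conditioned on average. A sufficiently strong random perturbation of $c$ ensures that condition with high constant probability.

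Two questions remain open. The first is whether (8) can be dropped. Our proof needs a threshold $\Lambda$ of bounded size satisfying (6), and no such threshold need exist when the spectrum of $S$ is spread over many scales. The second is whether optimality can also be certified with an exponential saving. For SDP-based KKT trees, our results place the worst-case base between $1.49$ and $2$ per inequality, and between $2.06$ and $3$ per variable on the box.
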